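# LOCAL CONVERGENCE OF THE INEXACT AUGMENTED LAGRANGIAN METHOD UNDER SHARP CONDITIONS ON THE TOLERANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the subproblems of the classical augmented Lagrangian method must be solved when no constraint qualification is assumed. Let the method start near a primal-dual solution satisfying the second-order sufficient condition, with large penalty parameters $\rho_k$ and with steps bounded by a fixed small constant. Let $\epsilon_k$ be the gradient tolerance in the $k$th subproblem. We prove primal-dual convergence whenever $\sum\rho_k\epsilon_k^2$ is small. The theorem of Fernández and Solodov requires instead tolerances of smaller order than the KKT residual, and steps bounded by a multiple of that residual. For analytic constraints, nondecreasing penalty parameters and tolerances decreasing to zero, we find the exact condition for each problem. There is a finite set of integer pairs $(a,b)$, obtained from a Taylor expansion of the constraints, such that local convergence is stable under all permitted errors if and only if the series $\sum\rho_k^{1-a}\epsilon_k^{a+b}$ converge. The known linear and superlinear rates are recovered under weaker requirements. The results also hold at noncritical multipliers, except that solvability of the subproblems is then asserted only under strict complementarity.

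**Key words.** Augmented Lagrangian, inexact subproblems, nonunique multipliers, second-order sufficiency, noncritical multiplier, Newton diagram.

**AMS subject classifications.** 90C30, 90C31, 65K05.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ i=1,\dots,l,\qquad g_i(x)\le0,\ i=l+1,\dots,m,\tag{1.1}$$

and the augmented Lagrangian method of Hestenes [7] and Powell [11]; see also [1, 12]. Let $Q=\{\mu\in\mathbb R^m\mid\mu_i\ge0,\ i>l\}$, and let $\Pi_Q$ be the projection onto $Q$. The Lagrangian and the augmented Lagrangian are

$$L(x,\mu)=f(x)+\langle\mu,g(x)\rangle,\qquad \bar L(x,\mu;\rho)=f(x)+\frac1{2\rho}\big(\|\Pi_Q(\mu+\rho g(x))\|^2-\|\mu\|^2\big).$$

An iteration with penalty parameter $\rho_k>0$ and tolerance $\epsilon_k\ge0$ produces $(x^{k+1},\mu^{k+1})$ such that

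$$\Big\|\frac{\partial\bar L}{\partial x}(x^{k+1},\mu^k;\rho_k)\Big\|\le\epsilon_k,\qquad \mu^{k+1}=\Pi_Q(\mu^k+\rho_kg(x^{k+1})).\tag{1.2}$$

The Karush–Kuhn–Tucker (KKT) points of (1.1) are the zeros of the residual

$$\sigma(x,\mu)=\Big\|\Big(\frac{\partial L}{\partial x}(x,\mu),\ \mu-\Pi_Q(\mu+g(x))\Big)\Big\|.$$

Fix a KKT point $\bar w=(\bar x,\bar\mu)$. Let $\mathcal M=\{\mu\mid\sigma(\bar x,\mu)=0\}$ be the multiplier set and $\mathcal I=\{i\mid g_i(\bar x)=0\}$ the active set. Strict complementarity means that $\bar\mu_i>0$ for all $i\in\mathcal I$ with $i>l$. The second-order sufficient condition (SOSC) is

$$\Big\langle\frac{\partial^2L}{\partial x^2}(\bar x,\bar\mu)u,u\Big\rangle>0\qquad\forall u\in\mathcal C\setminus\{0\}.\tag{1.3}$$

Here $\mathcal C$ consists of those $u$ for which $\langle g_i'(\bar x),u\rangle\le0$ for all $i\in\mathcal I$, with equality if $i\le l$ or $\bar\mu_i>0$.

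Fernández and Solodov [3, Theorem 3.4] showed that SOSC alone gives local primal-dual convergence. The rate is $Q$-linear for large $\rho_k$ and superlinear if $\rho_k\to\infty$. With $w^k=(x^k,\mu^k)$, their theorem requires

$$\epsilon_k=o(\sigma(w^k)),\qquad\|w^{k+1}-w^k\|\le\hat c\,\sigma(w^k).\tag{1.4}$$

Izmailov, Kurennoy and Solodov [8] replaced SOSC by noncriticality of $\bar\mu$, for equality constraints or under strict complementarity. Hang and Sarabi [5, 6] treated composite problems, and Kanzow and Steck [10] treated problems in Banach spaces. These rate results also tie the tolerance to the residual. In the analyses that allow nonunique multipliers, which follow the approach of Fischer [4], the dual sequence converges because its steps decay geometrically. That argument does not apply to slowly decreasing tolerances.

Tolerances prescribed in advance are covered by other theories, under other assumptions. In the classical setting with linearly independent constraint gradients, $\epsilon_k\to0$ is enough [1]. Rockafellar's analysis applies to convex problems [12] and, locally, under strong second-order sufficiency [13]. It asks that the square roots of $\rho_k$ times the subproblem optimality gaps be summable. For strongly convex subproblems this is ensured by $\sum\sqrt{\rho_k}\,\epsilon_k<\infty$. Sums of the weighted gaps themselves, which correspond to $\sum\rho_k\epsilon_k^2$, occur in complexity bounds for convex programs [14]. A relative error criterion for convex programs is given in [2].

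We obtain the following results for starting points near $\bar w$ and large $\rho_k$. They assume SOSC, and replace the second condition in (1.4) by a fixed bound on the step.

- The primal-dual sequence converges if $\sum\rho_k\epsilon_k^2$ is small. This is the general case of a condition adapted to the constraints (Theorem 3.4 and Corollary 3.5). For affine constraints, any small tolerances tending to zero suffice, even if $\mathcal M$ is unbounded.
- For analytic constraints and monotone parameter sequences, the adapted condition is necessary and sufficient for stable local convergence (Theorem 3.7). This holds for each problem separately. If the condition fails and all constraints are equalities, some permitted sequence starting at the solution has unbounded multipliers.
- For bounded penalty parameters, $\epsilon_k\le\theta\sigma(w^k)$ gives linear convergence for any $\theta<1$, with a penalty threshold depending on $\theta$. This is part of Theorem 4.1, which contains [3, Theorem 3.4].

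To our knowledge, the first two results have no counterpart in the local theory under SOSC alone. SOSC can be weakened to noncriticality throughout. In that case we guarantee solvability of the subproblems only under strict complementarity.

Section 2 describes the algorithm and the quantities that measure degeneracy of the constraints. Section 3 proves sufficiency and necessity. Rates of convergence are treated in Section 4.1 and examples in Section 4.2.

Norms are Euclidean, $B$ is the closed unit ball, and $\operatorname{ri}$ denotes relative interior. We use the convention $0^0=1$ and write

$$A=g'(\bar x),\quad d(\mu)=\operatorname{dist}(\mu,\mathcal M),\quad d_k=d(\mu^k),\quad e_k=\|x^k-\bar x\|+d_k,\quad\sigma_k=\sigma(w^k).$$

The letter $C$ denotes constants independent of the iterates, the tolerances and the penalty parameters. Its value may change from line to line.

## 2. The algorithm and preliminary constructions

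We consider sequences in $\mathbb R^n\times Q$ satisfying (1.2) and

$$\|w^{k+1}-w^k\|\le\delta,\tag{2.1}$$

where $\delta>0$ is fixed. Such a sequence, finite or infinite, is called *admissible*. Condition (2.1) discards remote stationary points of the subproblems. Unlike the bound in (1.4), it does not tighten as the iterates approach a solution.

If $\nu=\Pi_Q(\mu+\rho g(x))$, then $\frac{\partial\bar L}{\partial x}(x,\mu;\rho)=\frac{\partial L}{\partial x}(x,\nu)$. Moreover, $g(x)-(\nu-\mu)/\rho$ is normal to $Q$ at $\nu$. Since $\Pi_Q$ is nonexpansive, it follows as in [3, Section 4.1] that

$$\sigma(x,\nu)\le\Big\|\frac{\partial\bar L}{\partial x}(x,\mu;\rho)\Big\|+\frac{\|\nu-\mu\|}{\rho}.\tag{2.2}$$

The multiplier $\bar\mu$ is *noncritical* if and only if there is $\tau>0$ such that

$$\|x-\bar x\|+d(\mu)\le\tau\sigma(x,\mu)\quad\text{for all }(x,\mu)\text{ near }\bar w;\tag{2.3}$$

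see [9, Section 1.3]. We use only this characterization. SOSC implies (2.3) by [3, (2.15), (2.16)]. Note also that $\sigma$ is locally Lipschitz continuous.

We next split the dual space into directions along $\mathcal M$ and across it. Define

$$\mathcal S=\{i>l\mid\mu_i>0\text{ for some }\mu\in\mathcal M\},\qquad\mathcal E=\{1,\dots,l\}\cup\mathcal S\subseteq\mathcal I.$$

Let $\mathbb R^{\mathcal E}$ be the subspace of vectors in $\mathbb R^m$ vanishing outside $\mathcal E$, and set

$$V=\{v\in\mathbb R^{\mathcal E}\mid A^\top v=0\},\qquad Y=\mathbb R^{\mathcal E}\cap V^\perp.$$

Then $\mathcal M=\{\mu\in\bar\mu+V\mid\mu_i\ge0,\ i\in\mathcal S\}$, and $\operatorname{ri}\mathcal M$ is obtained by making these inequalities strict. Let $P$ and $R$ be the orthogonal projectors onto $V$ and $Y$. Since $Pg(\bar x)=0$ and $PA=0$, there is $\kappa_2>0$ such that

$$\|Pg(x)\|\le\kappa_2\|x-\bar x\|^2\quad\text{near }\bar x.\tag{2.4}$$

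Often a better bound holds. A finite, possibly empty, set $\mathcal N$ of pairs of nonnegative integers $(a,b)$ with $a+b\ge2$ is called an *exponent set* if, for some $\kappa>0$,

$$\|Pg(x)\|\le\kappa\sum_{(a,b)\in\mathcal N}\|Rg(x)\|^a\|x-\bar x\|^b\quad\text{near }\bar x.\tag{2.5}$$

By (2.4), $\{(0,2)\}$ is always an exponent set. For $t\ge0$ and $\rho\ge1$, put

$$T(t,\rho)=\sum_{(a,b)\in\mathcal N}\rho^{1-a}t^{a+b},\qquad T_0(t,\rho)=\sum_{(a,b)\in\mathcal N}\min\{1,\rho^{1-a}\}\,t^{a+b}.\tag{2.6}$$

Analytic constraints have a canonical exponent set. We obtain it from two classical devices, the Lyapunov–Schmidt reduction and the Newton diagram.

The range of $RA=(P+R)A$ is $Y$. Its kernel is

$$Z=\{z\in\mathbb R^n\mid\langle g_i'(\bar x),z\rangle=0,\ i\in\mathcal E\}.$$

Hence $x\mapsto(Rg(x),\Pi_Z(x-\bar x))$ is a diffeomorphism from a neighborhood of $\bar x$ onto a neighborhood of $0$ in $Y\times Z$. Let $\chi$ be its inverse and let $\Gamma=Pg\circ\chi$. Then

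$$(P+R)g(\chi(y,z))=y+\Gamma(y,z),\quad\Gamma(0)=0,\quad\Gamma'(0)=0,\quad\chi'(0)(0,z)=z.\tag{2.7}$$

If $g$ is analytic near $\bar x$, then $\Gamma=\sum\Gamma_{ab}$ near $0$, where the polynomial map $\Gamma_{ab}$ is homogeneous of degree $a$ in $y$ and of degree $b$ in $z$. Define

$$\mathcal N_*=\text{the set of componentwise minimal pairs in }\{(a,b)\mid\Gamma_{ab}\ne0\}.$$

This set is finite. Cauchy's estimates give $\|\Gamma_{ab}(y,z)\|\le K^{a+b}\|y\|^a\|z\|^b$ for some $K$, and every pair with $\Gamma_{ab}\neq0$ dominates a minimal one. Summing geometric series, we obtain near $0$

$$\Big\|\Gamma(y,z)-\sum_{(a,b)\in\mathcal N_*}\Gamma_{ab}(y,z)\Big\|\le C(\|y\|+\|z\|)\sum_{(a,b)\in\mathcal N_*}\|y\|^a\|z\|^b.\tag{2.8}$$

Since $\|z\|\le\|\chi(y,z)-\bar x\|$, it follows that $\mathcal N_*$ is an exponent set.

The analysis rests on the following mechanism. Up to an error of order $\epsilon_k$, each iteration contracts the distance to $\mathcal M$. There is no contraction along $\mathcal M$, where the increments $\rho_kPg(x^{k+1})$ accumulate. The quantity $T(\epsilon_k,\rho_k)$ measures how much the errors can contribute to these increments.

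## 3. Convergence analysis

We first estimate the motion of the multipliers. The projection onto $Q$ can also move them along $\mathcal M$, and a single such correction can be of first order in the error. The next lemma shows that these corrections do not accumulate. Its proof is a Fejér-type argument, with the reference multiplier moved slightly into $\operatorname{ri}\mathcal M$. The primal points are arbitrary.

**Lemma 3.1.** *There exist $\alpha\in(0,1]$ and $c_0>0$ with the following property. Let $\mu^k,\dots,\mu^N\in\bar\mu+\alpha B$ satisfy $\mu^{j+1}=\Pi_Q(\mu^j+\rho_jg(x^{j+1}))$ with $\rho_j>0$, and let $D=\max_{k\le j\le N}d_j$. Then*

$$\|\mu^N-\mu^k\|\le c_0D+\sum_{j=k}^{N-1}\rho_j\|Pg(x^{j+1})\|,\tag{3.1}$$

$$\|Rg(x^{j+1})\|\le c_0\big(D/\rho_j+\|Pg(x^{j+1})\|\big),\qquad k\le j<N.\tag{3.2}$$

*Proof.* Fix $\mu^\circ\in\operatorname{ri}\mathcal M$, and choose $\alpha\in(0,1]$ with $\mu_i^\circ\ge2\alpha$ for all $i\in\mathcal S$. Put $\hat\mu^j=\Pi_{\mathcal M}(\mu^j)$ and $\beta=\|\mu^\circ-\bar\mu\|+1$. Then $D\le\alpha$ and $\|\mu^\circ-\hat\mu^j\|\le\beta$. Write

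$$\mu^{j+1}=\mu^j+\rho_jg(x^{j+1})+\vartheta^j.\tag{3.3}$$

Here $\vartheta^j\ge0$, and $\vartheta_i^j>0$ only if $i>l$ and $\mu_i^{j+1}=0$.

Set $\lambda=\hat\mu^k+(D/\alpha)(\mu^\circ-\hat\mu^k)\in\mathcal M$. Then $\lambda_i\ge D$ for $i\in\mathcal S$, and $\|\mu^k-\lambda\|\le(1+\beta/\alpha)D$. Let $v^j=P(\mu^j-\lambda)$. Since $\mathcal M\subseteq\lambda+V$,

$$\|\mu^j-\lambda-v^j\|\le d_j\le D.$$

Suppose that $\vartheta^j_i>0$. If $i\notin\mathcal E$, then $v_i^{j+1}=0$. Otherwise $i\in\mathcal S$, and $v^{j+1}_i\le-\lambda_i+D\le0$. Thus $\langle v^{j+1},\vartheta^j\rangle\le0$, and (3.3) gives

$$\|v^{j+1}\|^2=\langle v^{j+1},v^j+\rho_jPg(x^{j+1})+\vartheta^j\rangle\le\|v^{j+1}\|\big(\|v^j\|+\rho_j\|Pg(x^{j+1})\|\big).$$

Consequently,

$$\|\mu^N-\mu^k\|\le D+\|v^N\|+\|\mu^k-\lambda\|\le D+2\|\mu^k-\lambda\|+\sum_{j=k}^{N-1}\rho_j\|Pg(x^{j+1})\|,$$

which proves (3.1).

Now take $v=\mu^\circ-\hat\mu^{j+1}\in V$. If $i\in\mathcal S$ and $\vartheta_i^j>0$, then $\hat\mu_i^{j+1}\le D\le\alpha$, so $v_i\ge\alpha$. Hence

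$$\alpha\|R\vartheta^j\|\le\alpha\sum_{i\in\mathcal S}\vartheta_i^j\le\langle v,\vartheta^j\rangle\le\beta\big(\|\mu^{j+1}-\mu^j\|+\rho_j\|Pg(x^{j+1})\|\big).$$

Apply $R$ to (3.3), and bound $\|\mu^{j+1}-\mu^j\|$ by (3.1) for a single step. This gives (3.2) after $c_0$ is enlarged. ∎

Together with the error bound, the lemma gives estimates for one iteration that are uniform in the penalty parameter.

**Proposition 3.2.** *Let $\bar\mu$ be noncritical and let $\mathcal N$ be an exponent set. There exist $\delta\in(0,\alpha/2]$, $c\ge1$ and $\bar\rho\ge2c$ with the following property. Suppose that $\rho\ge\bar\rho$, $\mu\in Q\cap(\bar\mu+\delta B)$, $\nu=\Pi_Q(\mu+\rho g(x))$, $(x,\nu)\in\bar w+2\delta B$ and $\|\frac{\partial\bar L}{\partial x}(x,\mu;\rho)\|\le\epsilon$. Then*

$$\|x-\bar x\|+d(\nu)\le c\big(\epsilon+d(\mu)/\rho\big),\tag{3.4}$$

$$\sigma(x,\nu)\le\epsilon+c\big(\epsilon+d(\mu)\big)/\rho+c\epsilon^2,\tag{3.5}$$

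$$\rho\|Pg(x)\|\le c\big(T(\epsilon,\rho)+T_0(d(\mu),\rho)\big).\tag{3.6}$$

*Proof.* Take $\bar\rho\ge1$, and take $\delta\le\alpha/2$ so small that (2.3)–(2.5) hold on $\bar w+2\delta B$. Put $h=\|x-\bar x\|$ and $e=h+d(\nu)$. By (2.3), (2.2), (3.1) and (2.4),

$$e/\tau\le\sigma(x,\nu)\le\epsilon+c_0\big(d(\mu)+e\big)/\rho+\kappa_2h^2.\tag{3.7}$$

We have $h^2\le2\delta e$. If $\delta$ and $\bar\rho$ satisfy $\tau(c_0/\bar\rho+2\kappa_2\delta)\le1/2$, then

$$e\le2\tau\big(\epsilon+c_0d(\mu)/\rho\big).$$

This is (3.4). Substituting it into (3.7) and using $d(\mu)\le1\le\rho$ gives (3.5).

Next put $p=\|Pg(x)\|$ and $s=(d(\mu)+d(\nu))/\rho$. By (2.5) and (3.2),

$$p\le C\sum_{(a,b)\in\mathcal N}s^ah^b+C\sum_{(a,b)\in\mathcal N,\ a\ge1}p^ah^b.$$

In the second sum, either $a\ge2$ or $b\ge1$. Since $p\le\kappa_2h^2$, the second term is at most $C\delta p$, with $C$ independent of $\delta$. After decreasing $\delta$ we can absorb it into the left-hand side. Thus

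$$\rho p\le C\sum_{(a,b)\in\mathcal N}\rho s^ah^b.$$

By (3.4), a term with $a=0$ is at most $C(\rho\epsilon^b+d(\mu)^b)$. A term with $a\ge1$ is at most $C\rho^{1-a}(\epsilon^{a+b}+d(\mu)^{a+b})$. This proves (3.6).

The constants obtained remain valid when $\bar\rho$ is increased, so we may arrange that $\bar\rho\ge2c$. ∎

From now on, $\delta$ in (2.1) is the constant of Proposition 3.2 unless stated otherwise. Solvability of the subproblems is essentially known from [3, 8]. We record it in the form needed here.

**Proposition 3.3.** *In the setting of Proposition 3.2, assume in addition SOSC or strict complementarity. After $\bar\rho$ is increased if necessary, there is $\delta_1\in(0,\delta]$ such that, for every $w^k\in(\bar w+\delta_1B)\cap(\mathbb R^n\times Q)$ and every $\rho_k\ge\bar\rho$, some $w^{k+1}$ satisfies (1.2) and (2.1) with $\epsilon_k=0$.*

*Proof.* If $\sigma_k=0$, take $w^{k+1}=w^k$. Under SOSC, [3, Corollary 3.2 and Proposition 3.3] provide an exact step with $\|w^{k+1}-w^k\|\le C\sigma_k$, uniformly for $w^k\in\mathbb R^n\times Q$ near $\bar w$ with $\sigma_k>0$ and for all large $\rho_k$. This implies the assertion.

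Assume strict complementarity and fix $\rho\ge\bar\rho$. For $\mu\in Q\cap(\bar\mu+\delta B)$, define

$$\Phi_\mu(x,\nu)=\Big(\frac{\partial L}{\partial x}(x,\nu),\ \nu-\Pi_Q(\mu+\rho g(x))\Big).$$

By (3.4), (3.6) and (3.1), every zero of $\Phi_\mu$ in $\bar w+\delta B$ lies within $C\|\mu-\bar\mu\|$ of $\bar w$. Choose $\delta_1$ with $(C+1)\delta_1\le\delta$.

In particular, $\bar w$ is the only zero of $\Phi_{\bar\mu}$ in this ball. By strict complementarity, $\Phi_{\bar\mu}$ is continuously differentiable near $\bar w$. Its Jacobian determinant at $\bar w$ equals the determinant of the Hessian of $\bar L(\cdot,\bar\mu;\rho)$ at $\bar x$. This Hessian is nonsingular, because (3.4) gives $\|x-\bar x\|\le c\|\frac{\partial\bar L}{\partial x}(x,\bar\mu;\rho)\|$ near $\bar x$. So the Brouwer degree of $\Phi_{\bar\mu}$ on the ball is $\pm1$.

As $\mu$ moves along the segment from $\bar\mu$ to $\mu^k$, no zero lies on the boundary of the ball. Hence $\Phi_{\mu^k}$ has a zero $w^{k+1}$ in the ball, and $\|w^{k+1}-w^k\|\le(C+1)\delta_1\le\delta$. ∎

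We can now prove the main convergence theorem. Define

$$\Delta_k=\sup_{j\ge k}\epsilon_j+\sum_{j\ge k}\ \sum_{(a,b)\in\mathcal N}\rho_j^{1-a}\epsilon_j^{a+b}.$$

**Theorem 3.4.** *Let $\bar\mu$ be noncritical, as is the case under SOSC, and let $\mathcal N$ be an exponent set. There exist $\delta,\bar\rho,\bar\varepsilon,C>0$ with the following property. Suppose that*

$$\rho_k\ge\bar\rho\ \text{ for all }k,\qquad\epsilon_k\to0,\qquad w^0\in\mathbb R^n\times Q,\qquad\|w^0-\bar w\|+\Delta_0\le\bar\varepsilon.$$

*If $\mathcal N$ contains a pair with $a\ge2$, suppose also that $\{\rho_k\}$ is nondecreasing. Then:*

*(i) Every admissible sequence starting at $w^0$ satisfies*

$$e_{k+1}\le C(\epsilon_k+d_k/\rho_k),\qquad\|w^N-w^k\|\le C(e_k+\Delta_k)\quad\text{for }N\ge k.\tag{3.8}$$

*(ii) Every infinite admissible sequence starting at $w^0$ converges to a point $\hat w=(\bar x,\hat\mu)$ with $\hat\mu\in\mathcal M$, and $\|w^k-\hat w\|\le C(e_k+\Delta_k)$.*

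*(iii) Under SOSC or strict complementarity, every finite admissible sequence starting at $w^0$ can be continued indefinitely.*

*Proof.* Take the constants of Propositions 3.2 and 3.3, with $\delta_1=\delta$ if the latter does not apply. Let $\bar\varepsilon\le\delta_1$.

Assume inductively that $w^0,\dots,w^{N-1}\in\bar w+\delta_1B$. By (2.1), $w^N\in\bar w+2\delta B$. So Lemma 3.1 and Proposition 3.2 apply to all steps up to $w^N$. In particular, (3.4) gives the first inequality in (3.8). Since $\bar\rho\ge2c$, it also gives

$$e_{j+1}\le\tfrac12d_j+c\epsilon_j\quad(j<N),\qquad\max_{k\le j\le N}e_j\le e_k+2c\sup_{j\ge k}\epsilon_j.\tag{3.9}$$

The function $T_0$ is convex and nondecreasing in $t$. It is nonincreasing in $\rho$, and it does not depend on $\rho$ if all pairs in $\mathcal N$ have $a\le1$. By our assumption on $\{\rho_k\}$ and the inequality $d_{j+1}\le\frac12(d_j+2c\epsilon_j)$,

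$$T_0(d_{j+1},\rho_{j+1})\le T_0(d_{j+1},\rho_j)\le\tfrac12T_0(d_j,\rho_j)+C\,T(\epsilon_j,\rho_j).$$

Summing these inequalities and using $d_k\le1$, we obtain

$$\sum_{j=k}^{N-1}T_0(d_j,\rho_j)\le2T_0(d_k,\rho_k)+C\Delta_k\le C(d_k+\Delta_k).$$

Hence, by (3.6),

$$\sum_{j=k}^{N-1}\rho_j\|Pg(x^{j+1})\|\le C(d_k+\Delta_k).$$

Now (3.1) and (3.9) give $\|\mu^N-\mu^k\|\le C(e_k+\Delta_k)$. Since $\|x^N-x^k\|\le e_N+e_k$, the second inequality in (3.8) follows, with $C$ independent of $N$.

For $k=0$ it yields $\|w^N-\bar w\|\le C\bar\varepsilon$. This is at most $\delta_1$ if $\bar\varepsilon$ is small enough, which completes the induction and proves (i). Assertion (iii) then follows from Proposition 3.3.

For an infinite sequence, (3.9) and $\epsilon_k\to0$ imply that $e_k\to0$. Also $\Delta_k\to0$. By (3.8), $\{w^k\}$ is a Cauchy sequence, and its limit lies in $\{\bar x\}\times\mathcal M$. Letting $N\to\infty$ in (3.8) proves (ii). ∎

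**Corollary 3.5.** *Let $\bar\mu$ be noncritical. Let $w^0\in\mathbb R^n\times Q$ be close enough to $\bar w$, let $\inf\rho_k$ be large enough, and let $\epsilon_k\to0$ with $\sup\epsilon_k$ small enough. The conclusions of Theorem 3.4 hold in each of the following cases:*

*(a) $\sum\rho_k\epsilon_k^2$ is small enough.*

*(b) The family $\{g_i'(x)\}_{i\in\mathcal E}$ has constant rank near $\bar x$, the sequence $\{\rho_k\}$ is nondecreasing, and $\sum\epsilon_k^2/\rho_k$ is small enough.*

*(c) The functions $g_i$, $i\in\mathcal E$, are affine, or $\mathcal M$ is a singleton.*

*Proof.* In case (a), take $\mathcal N=\{(0,2)\}$.

In case (b), by (2.7) the rank in question equals $\dim Y+\operatorname{rank}\partial\Gamma/\partial z$. Hence $\Gamma$ does not depend on $z$ near $0$, and $\|\Gamma(y,z)\|\le C\|y\|^2$. Take $\mathcal N=\{(2,0)\}$.

In case (c), $Pg\equiv0$. Take $\mathcal N=\emptyset$. ∎

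We turn to necessity. The construction uses cycles of three iterations, each of which starts and ends with a multiplier in $\mathcal M$. No second-order assumption is needed.

**Proposition 3.6.** *Let $g$ be analytic near $\bar x$, let $\mathcal N=\mathcal N_*$, and let $\delta>0$ be arbitrary. Suppose that $\rho_k\ge1$ is nondecreasing, that $\epsilon_k$ is nonincreasing with limit zero, and that $\sum T(\epsilon_k,\rho_k)=\infty$. Let $\lambda\in\operatorname{ri}\mathcal M$, and let $\eta>0$ satisfy $2\eta<\lambda_i$ for all $i\in\mathcal S$.*

*Then for every $k_0$ there is an admissible sequence $w^{k_0},\dots,w^N$ with*

$$w^{k_0}=(\bar x,\lambda),\qquad w^N\in\{\bar x\}\times\mathcal M,\qquad\|\mu^N-\lambda\|>\eta.$$

*If $l=m$, there is also an infinite admissible sequence with $w^{k_0}=(\bar x,\lambda)$ and $\{\mu^k\}$ unbounded.*

*Proof.* *Step 1: keeping the constraints outside $\mathcal E$ inactive.* There is $z^\circ\in Z$ with $\langle g_i'(\bar x),z^\circ\rangle<0$ for all $i\in\mathcal I\setminus\mathcal E$. Indeed, otherwise Motzkin's theorem of the alternative gives a vector $v$, supported in $\mathcal I$, with $A^\top v=0$ and with nonnegative components on $\mathcal I\setminus\mathcal E$ that are not all zero. Then $\lambda+tv\in\mathcal M$ for small $t>0$, contrary to the definition of $\mathcal E$.

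By (2.7), we can therefore fix $r\in(0,1]$ such that, for all small $t>0$,

$$g_i(\chi(ty,tz))<0\quad\text{whenever }i\notin\mathcal E,\ \|y\|\le2r,\ \|z-z^\circ\|\le r.\tag{3.10}$$

*Step 2: cycles and their drift.* Fix $k$ and a small $t>0$. For $\xi,\xi'\in Y\cap rB$ and $z\in Z\cap(z^\circ+rB)$, define

$$x^{k+1}=\chi\Big(-\frac{t\xi}{\rho_k},tz^\circ\Big),\quad x^{k+2}=\chi\Big(-\frac{t\xi'}{\rho_{k+1}},tz^\circ\Big),\quad x^{k+3}=\chi\Big(\frac{t(\xi+\xi')}{\rho_{k+2}},tz\Big).$$

The three vectors $\rho_jRg(x^{j+1})$ have norm at most $2t$, and their sum is zero. The *drift* of the cycle is

$$\Theta(\xi,\xi',z)=\sum_{j=k}^{k+2}\rho_jPg(x^{j+1})\in V.$$

We claim that there is $c_1>0$ such that, for all $k$ and all $t$ below a threshold independent of $k$, some choice of $(\xi,\xi',z)$ gives

$$\|\Theta(\xi,\xi',z)\|\ge c_1T(t,\rho_{k+2}).\tag{3.11}$$

Put $\rho=\rho_{k+2}$ and $F(\xi,z)=\rho\,\Gamma(t\xi/\rho,tz)$. For a map $G$ of $(\xi,z)$, define

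$$(\Lambda G)(\xi,z)=G(2\xi,z)-2G(\xi,z^\circ)+G(0,z^\circ).$$

The contributions of the first two iterations cancel in the following mixed difference:

$$\Theta(\xi,\xi,z)-\Theta(\xi,0,z^\circ)-\Theta(0,\xi,z^\circ)+\Theta(0,0,z^\circ)=(\Lambda F)(\xi,z).\tag{3.12}$$

By (2.8), uniformly for bounded $(\xi,z)$ and for $\rho\ge1$,

$$F=\sum_{(a,b)\in\mathcal N_*}\rho^{1-a}t^{a+b}\,\Gamma_{ab}+O\big(t\,T(t,\rho)\big).\tag{3.13}$$

The maps $\Gamma_{ab}$, $(a,b)\in\mathcal N_*$, are linearly independent. Let $G$ lie in their span, and suppose that $\Lambda G$ vanishes on

$$\Omega=(Y\cap rB)\times(Z\cap(z^\circ+rB)).$$

This set has nonempty interior in $Y\times Z$, so the polynomial map $\Lambda G$ vanishes identically. Then $G$ does not depend on $z$. Since $G(0)=0$, it satisfies $G(2\xi)=2G(\xi)$. All its terms have degree at least two, so $G=0$.

Thus $\max_\Omega\|\Lambda G\|$ is a norm on this finite-dimensional span. By equivalence of norms and (3.13), there is $c_2>0$ such that

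$$\max_\Omega\|\Lambda F\|\ge(c_2-Ct)\,T(t,\rho).$$

For small $t$, one of the four terms on the left of (3.12) therefore satisfies (3.11) with $c_1=c_2/8$.

*Step 3: admissibility of the cycles.* In this step constants may depend on $\lambda$ and $\eta$. Let $\zeta>0$ be small, and suppose that

$$t\le\zeta,\qquad T(t,\rho_{k+2})\le\zeta.\tag{3.14}$$

Let the cycle start from $\mu^k\in\mathcal M\cap(\lambda+\eta B)$ and from $x^k\in\bar x+(\delta/2)B$. By (2.8) and the monotonicity of $\{\rho_j\}$,

$$\rho_j\|Pg(x^{j+1})\|\le C\,T(t,\rho_j)\le C\big(T(t,\rho_{k+2})+t^2\big),\qquad j=k,k+1,k+2.$$

So each vector $\rho_j(P+R)g(x^{j+1})$ has norm at most $C\zeta$.

Take $\zeta$ so small that $3C\zeta\le\eta$. Then the multiplier components in $\mathcal S$ remain positive throughout the cycle. Those outside $\mathcal E$ remain zero by (3.10). Hence

$$\mu^{j+1}=\mu^j+\rho_j(P+R)g(x^{j+1})\in\lambda+2\eta B,\qquad\mu^{k+3}=\mu^k+\Theta\in\mathcal M.$$

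Moreover, $\frac{\partial L}{\partial x}(\bar x,\mu^{j+1})=A^\top R(\mu^{j+1}-\mu^k)=O(t)$ and $x^{j+1}-\bar x=O(t)$. Therefore

$$\Big\|\frac{\partial L}{\partial x}(x^{j+1},\mu^{j+1})\Big\|\le C_1t,$$

with $C_1\ge1$ independent of $k$ and $t$. As the tolerances are nonincreasing, (1.2) holds for all three iterations if $t\le\epsilon_{k+2}/C_1$.

Finally, fix $\zeta$ so small that (2.1) holds for these iterations and $\|x^{k+3}-\bar x\|\le\delta/2$. Between cycles we may take *idle* iterations. These set the primal point to $\bar x$ and leave the multiplier unchanged, and they are admissible for every tolerance.

*Step 4: accumulating the drift.* Let $t_k$ be the largest $t\le\epsilon_{k+2}/C_1$ satisfying (3.14). Let $\Theta_k$ be a drift satisfying (3.11) for $t=t_k$. It does not depend on the multiplier from which the cycle starts. With $p=\max\{a+b\mid(a,b)\in\mathcal N_*\}$, we have for all large $k$

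$$\|\Theta_k\|\ge c_1\min\{\zeta,\ C_1^{-p}\,T(\epsilon_{k+2},\rho_{k+2})\}.$$

Hence $\sum\|\Theta_k\|=\infty$. By selecting a residue class modulo three, a coordinate and a sign, we obtain nonoverlapping cycles with $k\ge k_0$ whose drifts have unbounded partial sums.

Perform these cycles, with idle iterations in between, until a cycle ends with a multiplier outside $\lambda+\eta B$. One more idle iteration gives the required $w^N$.

If $l=m$, then $\mathcal S=\emptyset$ and $\operatorname{ri}\mathcal M=\mathcal M$, so $\eta$ is unrestricted. Applying the first assertion successively with $\eta=1,2,\dots$ gives an unbounded dual sequence. ∎

To state the characterization, we call a parameter sequence $\{(\rho_k,\epsilon_k)\}$ *safe* at a KKT point $\hat w$ if it gives stable local convergence in the following sense. For every $\eta>0$ there exist $\eta_0>0$ and $k_0$ such that every admissible sequence started in $\hat w+\eta_0B$ at an index $k\ge k_0$ stays in $\hat w+\eta B$ and, if it is infinite, converges to a KKT point.

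**Theorem 3.7.** *Let $\bar\mu$ be noncritical and let $g$ be analytic near $\bar x$. Take $\delta,\bar\rho,\bar\varepsilon$ from Theorem 3.4 with $\mathcal N=\mathcal N_*$. Let $\rho_k\ge\bar\rho$ be nondecreasing, and let $\epsilon_k$ be nonincreasing with limit zero. The following statements are equivalent:*

*(a) $\displaystyle\sum_k\rho_k^{1-a}\epsilon_k^{a+b}<\infty$ for every $(a,b)\in\mathcal N_*$.*

*(b) The parameter sequence is safe at $(\bar x,\lambda)$ for every $\lambda\in\mathcal M$ with $\|\lambda-\bar\mu\|\le\bar\varepsilon/2$.*

*(c) The parameter sequence is safe at $(\bar x,\lambda)$ for some $\lambda\in\operatorname{ri}\mathcal M$.*

*Proof.* If (a) holds, then $\Delta_k\to0$. Let $\lambda$ be as in (b). For small $\eta_0$ and large $k$, Theorem 3.4 applies to sequences started at index $k$ within $\eta_0$ of $(\bar x,\lambda)$. By (3.8), they stay within $C(\eta_0+\Delta_k)$ of that point, and the infinite ones converge to KKT points. This proves (b).

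Since $\operatorname{ri}\mathcal M$ is dense in $\mathcal M$, (b) implies (c). If (a) fails, Proposition 3.6 shows that (c) fails. ∎

For bounded penalty parameters and $\mathcal N_*\ne\emptyset$, condition (a) reduces to

$$\sum_k\epsilon_k^p<\infty,$$

where $p=\min\{a+b\mid(a,b)\in\mathcal N_*\}\ge2$ is the order to which $Pg$ vanishes at $\bar x$. Since $L(x,\lambda+v)-L(x,\lambda)=\langle v,Pg(x)\rangle$ for $v\in V$, this $p$ is the lowest order at which the Taylor expansion of $L(\cdot,\lambda)$ at $\bar x$ depends on the choice of $\lambda\in\mathcal M$.

## 4. Further developments

### 4.1. Tolerances proportional to the residual

The estimates of Proposition 3.2 also give rates of convergence. Neither analyticity nor monotonicity of the parameters is assumed here.

**Theorem 4.1.** *Let $\bar\mu$ be noncritical, let $\mathcal N$ be an exponent set, and fix $\theta\in[0,1)$ and $\hat c>0$. There exist $\tilde\rho,\tilde\varepsilon,C>0$ with the following property. Let $\{w^k\}$ be an infinite admissible sequence with $\|w^0-\bar w\|\le\tilde\varepsilon$, $\rho_k\ge\tilde\rho$ and $\epsilon_k=\theta_k\sigma_k$, where $0\le\theta_k\le\theta$. Suppose that for every $k$*

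$$T(\epsilon_k,\rho_k)\le\hat c\,\sigma_k\qquad\text{or}\qquad\|\mu^{k+1}-\mu^k\|\le\hat c\,\sigma_k.\tag{4.1}$$

*Then $w^k\to\hat w\in\{\bar x\}\times\mathcal M$, and*

$$\sigma_{k+1}\le\frac{1+\theta}{2}\,\sigma_k,\qquad\|w^k-\hat w\|\le C\sigma_k,\qquad\|w^{k+1}-\hat w\|\le C\Big(\theta_k+\frac1{\rho_k}\Big)\|w^k-\hat w\|.$$

*Proof.* Suppose that $w^k\in\bar w+\delta_1B$ and $\sigma_k\le\sigma_0$. By (3.5) and (2.3),

$$\sigma_{k+1}\le\big(\theta_k+c(1+\tau)/\rho_k+c\theta_k\sigma_k\big)\sigma_k.\tag{4.2}$$

For large $\tilde\rho$ and small $\tilde\varepsilon$, the factor on the right is at most $(1+\theta)/2$.

By (3.4) and (2.3), $\|x^{k+1}-x^k\|\le e_{k+1}+e_k\le C\sigma_k$. Also $\|\mu^{k+1}-\mu^k\|\le C\sigma_k$. This is assumed in the second alternative of (4.1), and it follows from (3.1) and (3.6) in the first.

So the steps taken so far have total length at most $C\sigma_0$. For small $\tilde\varepsilon$, induction shows that all iterates remain in $\bar w+\delta_1B$. Summing the steps from index $k$ onward gives convergence and $\|w^k-\hat w\|\le C\sigma_k$. By (2.3), $\hat w\in\{\bar x\}\times\mathcal M$.

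The last estimate follows from $\|w^{k+1}-\hat w\|\le C\sigma_{k+1}$, from (4.2), and from the Lipschitz bound $\sigma_k\le C\|w^k-\hat w\|$. ∎

Under SOSC or strict complementarity such sequences exist by Proposition 3.3, since the iterates stay in $\bar w+\delta_1B$ and the first alternative of (4.1) holds when $\epsilon_k$ is small enough.

Near $\bar w$, the requirements (1.4) imply (2.1), the second alternative of (4.1), and $\theta_k\le1/2$. They also give $\theta_k\to0$. Theorem 4.1 therefore yields all the rate assertions of [3, Theorem 3.4].

The first alternative of (4.1) can be enforced before the subproblem is solved. With $\mathcal N=\{(0,2)\}$ it reads $\rho_k\epsilon_k^2\le\hat c\sigma_k$. For bounded penalty parameters it holds automatically, with $\hat c=\sup\rho_k$, as long as $\sigma_k\le1$.

The value $\theta=1$ cannot be allowed. For an equality-constrained problem it would permit $w^{k+1}=w^k$ at any feasible $x^k$.

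### 4.2. Two examples

The first example shows that all the conditions in Theorem 3.7 occur under SOSC.

**Example 4.2.** Let $\mathcal N$ be any finite set of pairwise incomparable pairs of nonnegative integers with $a+b\ge2$. Consider

$$\min\ \tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad x_1=0,\qquad\sum_{(a,b)\in\mathcal N}x_1^ax_2^b=0.$$

SOSC holds at $\bar w=0$, and $\mathcal M=\{0\}\times\mathbb R$. Here $\Gamma(y,z)=\sum y^az^b$, so $\mathcal N_*=\mathcal N$. In particular:

| Second constraint | Condition (a) of Theorem 3.7 |
|---|---|
| $x_2^2=0$ | $\sum\rho_k\epsilon_k^2<\infty$ |
| $x_1x_2=0$ | $\sum\epsilon_k^2<\infty$ |
| $x_1^2=0$ | $\sum\epsilon_k^2/\rho_k<\infty$ |

Thus increasing the penalty parameters can tighten the accuracy requirement, leave it unchanged, or relax it.

Proposition 3.6 concerns the multipliers. The second example shows that their drift can destroy primal convergence as well.

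**Example 4.3.** Consider

$$\min\ \tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad\tfrac12(x_1^2-x_2^2)=0.$$

SOSC holds at $\bar w=0$, and $\frac{\partial L}{\partial x}(x,\mu)=((1+\mu)x_1,(1-\mu)x_2)$. Let $\rho_k\equiv\rho$, let $\sum\epsilon_k^2=\infty$, and start at $w^0=0$. Fix $s>0$ with $2s+\rho s^2/2\le\min\{\delta,1\}$.

A step to $x^{k+1}=(t,0)$ with $0\le t\le\min\{s,\epsilon_k/3\}$ increases the multiplier by $\rho t^2/2$. It satisfies (1.2) as long as $0\le\mu^{k+1}\le2$. Finitely many such steps bring the multiplier exactly to $1+\rho s^2/2$. The point $(0,s)$ is then an exact stationary point of the subproblem, and the step to it returns the multiplier to $1$.

All these steps satisfy (2.1). Repeating the procedure gives an admissible sequence whose primal part visits both $(0,s)$ and the $x_1$-axis infinitely often.

## 5. Concluding remarks

Near a solution satisfying SOSC, and for large penalty parameters, the localized augmented Lagrangian method converges when $\sum\rho_k\epsilon_k^2$ is small. For analytic constraints and monotone parameter sequences, the set $\mathcal N_*$ determines exactly which tolerances tending to zero give stable local convergence.

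The necessity statement concerns the worst errors that the tolerances permit, and a particular subproblem solver may do better. Natural further questions are an exact condition for constraints that are only twice continuously differentiable, and an extension to nonpolyhedral cones, where the proof of Lemma 3.1 does not apply.
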